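# Why Lexicographic: Uniqueness of Safety–Reward Critics Forces a Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline safe reinforcement learning (RL) uses one critic for the reward and one for each safety cost. LexiSafe fits these critics by separate expectile regressions, so together they need not describe any policy. We determine how such critics can be coupled if their Bellman equation is to keep a unique solution. For an arbitrary vector backup, uniqueness in all finite MDPs with discount below $\gamma_0$ holds exactly when the backup splits into tiers, each blind to the tiers beneath it and $1/\gamma_0$-Lipschitz in some norm. If the backup is shift-equivariant or evaluates a policy, uniqueness at all discounts forces each tier to be a single linear combination of the objectives. Lexicographic structure is therefore necessary as well as sufficient. For smooth strictly convex regression losses, uniqueness forces separate scalar critics, and no such loss can both evaluate a policy and improve on the behavior policy. A nested backup has all three properties.

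## I. Introduction

An offline agent in a safety-critical system cannot test its policy before deployment, so it depends on its critics. With one objective, implicit Q-learning (IQL) [2] provides a critic with three useful properties. Its Bellman equation has one solution, that solution is the value of an actual policy [3], and this policy improves on the behavior policy.

LexiSafe [1] extends IQL to $K-1$ ranked costs and a reward. It fits $K$ critics that never interact and applies a lexicographic order when training the actor. The learned value vector may then belong to no policy. Take two equally likely actions with (cost, reward) values $(0,1)$ and $(1,0)$. Expectiles at level $\xi>1/2$ return $(\xi,\xi)$, although cost and reward sum to 1 under every policy.

Two repairs suggest themselves. One can choose an action distribution from all $K$ critics and back up its value, or one can fit all critics with a joint loss. Both create feedback between objectives, which raises our central question:

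*In which ways can safety and reward critics be coupled so that the Bellman equation still determines them?*

**Contributions.** The answer shows that two apparent design choices in LexiSafe, a hierarchy and separate regressions, are forced up to a linear change of objectives.

1. We characterize uniqueness for every vector backup and every bound on the discount, assuming neither continuity nor monotonicity (Theorem 1).
2. For backups that are shift-equivariant or evaluate a policy, uniqueness at all discounts is equivalent to lexicographic structure (Theorem 2). For shift-equivariant backups, we also quantify how badly uniqueness fails otherwise and bound sharply the coupling allowed at a fixed discount (Corollaries 1 and 2).
3. A joint regression loss gives uniqueness only if it is a sum of scalar losses (Theorem 3). No joint loss reproduces the other two properties of the scalar expectile (Theorem 4).

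**Table I. Comparison with earlier structural results.**

| Work | Scope | Conclusion |
|---|---|---|
| [4] | scalar backups | non-expansion suffices for uniqueness |
| [5] | Boltzmann backup | an MDP with two solutions |
| [6]–[8] | particular lexicographic rules | convergence guarantees |
| [9], [10] | preferences obeying utility axioms | lexicographic utilities |
| **Theorem 1** | all vector backups | necessary and sufficient condition |
| **Theorems 2, 3** | policy rules and joint losses | explicit classification |

## II. Related Work

**Generalized Bellman equations.** Littman and Szepesvári [4] showed that any non-expansion can replace the maximum in the Bellman equation. Asadi and Littman [5] exhibited two solutions for the Boltzmann backup. Recent multi-objective work includes a safety operator that contracts once the safety critic is frozen [11] and a set-valued equation whose largest fixed point is the value [12]. We know of no earlier characterization of uniqueness for general vector backups.

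Bessaga's converse to the contraction principle [13] gives an abstract metric for a single map, whereas Theorem 1 gives norms that serve all MDPs at once. Our construction of these norms adapts the extremal-norm method for matrix families [14], [15]. The shift argument in Theorem 2 is related to that of Crandall and Tartar [16].

**Lexicographic RL.** The methods of [6]–[8] take a priority order as given. Shakerinava et al. [9], building on Hausner [10], derive lexicographic rewards from completeness, transitivity, independence and memorylessness of preferences. We assume no preference relation and derive the hierarchy from uniqueness alone.

**Multivariate expectiles.** Joint asymmetric losses have been proposed in statistics [17], and multivariate M-quantiles are known to leave the convex hull of the data in some cases [18]. Theorem 4 shows that this happens for every asymmetric loss in the class we study.

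## III. Preliminaries and Problem Formulation

**Vector critics.** A finite MDP has transitions $P$, a discount $\gamma\in(0,1)$ and signals
$$g(s,a)=(-c_1,\dots,-c_{K-1},r)(s,a)\in\mathbb R^K,$$
which may take any real values. Each state has a behavior distribution $\beta_s$, positive on its finite action set and drawn from a fixed nonempty family $\mathcal B$. The family may consist of a single distribution.

A *backup* $T$ assigns a vector $T_\beta(Q)\in\mathbb R^K$ to each $\beta\in\mathcal B$ and each list $Q=(Q_a)_a$ of vectors in $\mathbb R^K$. The critic equation is $V=\mathcal TV$, where
$$(\mathcal TV)(s)=T_{\beta_s}(Q(s,\cdot)),\qquad Q(s,a)=g(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s').\tag{1}$$

**Definition 1.** A backup is:

- *well posed below $\gamma_0$* if (1) has at most one solution in every finite MDP with $\gamma<\gamma_0$, and *well posed* if this holds for $\gamma_0=1$;
- *shift-equivariant* if $T_\beta((Q_a+z)_a)=T_\beta(Q)+z$ for all $z\in\mathbb R^K$;
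- *attainable* if $T_\beta(Q)\in\operatorname{conv}\{Q_a\}$ for all inputs.

Backups defined through the advantages $Q_a-V$, including LexiSafe's, are shift-equivariant. Attainable backups are exactly those that choose an action distribution from $Q$, by any rule, and report its value. For them, every solution of (1) is the true value of a stationary policy.

**Hierarchies.** A *move* is a pair of inputs $(Q,Q')$ with the same $\beta$. Its input and output changes are
$$d_a=Q'_a-Q_a,\qquad e=T_\beta(Q')-T_\beta(Q).$$
A subspace $E$ is *invariant* if $e\in E$ whenever all $d_a\in E$. Both $\{0\}$ and $\mathbb R^K$ are invariant.

**Definition 2.** A backup is *$L$-tiered* if there are invariant subspaces $\mathbb R^K=E_0\supsetneq\dots\supsetneq E_m=\{0\}$ and seminorms $N_i$ on $E_{i-1}$ with kernel $E_i$ such that
$$N_i(e)\le L\max_aN_i(d_a)\quad\text{for every move with all }d_a\in E_{i-1}.\tag{2}$$
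The quotients $E_{i-1}/E_i$ are its *tiers*. The backup is *lexicographic* if it is 1-tiered with one-dimensional tiers. Equivalently, there is a basis $w_1,\dots,w_K$ such that, for each $j$,
$$|w_j\cdot e|\le\max_a|w_j\cdot d_a|\quad\text{whenever } w_i\cdot d_a=0\text{ for all }i<j\text{ and all }a.$$

In a lexicographic backup, the critic $w_j\cdot V$ ignores lower priorities and is non-expansive in its own inputs. It may depend on higher priorities in any way.

## IV. Proposed Method

We first give a backup with the three properties of scalar IQL. The analysis then shows that its hierarchical form cannot be avoided. Fix compact sets of action distributions
$$\beta\in\Pi_1(\beta)\subseteq\dots\subseteq\Pi_K(\beta),$$
such as KL balls of increasing radius. Superscripts denote objectives.

> **Algorithm 1: Nested critics.** For $j=1,\dots,K$:
>
> 1. Set $M_j(s)=\{\pi\in\Pi_j(\beta_s):\ \pi\cdot Q^i(s,\cdot)=V^i(s)\text{ for all }i<j\}$.
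> 2. Solve $V^j(s)=\max_{\pi\in M_j(s)}\pi\cdot Q^j(s,\cdot)$, where $Q^j=g^j+\gamma PV^j$.
>
> Output a policy $\pi^*$ formed from the maximizers in phase $K$.

**Safety learning.** Phases $1,\dots,K-1$ minimize the costs in order. Suppose $\Pi_1(\beta)$ consists of the $\pi$ whose ratios $\pi_a/\beta_a$ differ by a factor of at most $\xi/(1-\xi)$. Then phase 1 is the $\xi$-expectile backup of $-c_1$, by the dual formula for expectiles [19].

**Performance maximization.** Phase $K$ maximizes reward while holding every cost value fixed. The nesting follows lexicographic value iteration [7], and the equality constraint resembles the one defining the mellowmax policy [5].

**Proposition 1.** *Algorithm 1 solves (1) for a backup that is attainable, shift-equivariant and lexicographic, and $V^{\pi^*}=V$. Moreover, $V^j$ is the optimal value of objective $j$ among stationary policies that lie in $\Pi_j$ at every state and have value functions $V^1,\dots,V^{j-1}$ for the earlier objectives. In particular, $V^1$ is at least the behavior value.*

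*Proof.* The backup is
$$v_j=\max\{\pi\cdot Q^j:\pi\in\Pi_j(\beta),\ \pi\cdot Q^i=v_i\text{ for }i<j\}.$$
Each feasible set is compact and contains the previous maximizer. The last maximizer attains all of $v$, and shifts leave the feasible sets unchanged. The $j$th feasible set depends only on $Q^1,\dots,Q^{j-1}$, and a maximum of averages is non-expansive. This proves the first sentence.

A stationary policy has value $V^i$ exactly when $\pi(\cdot|s)\cdot Q^i(s,\cdot)=V^i(s)$ for all $s$. Step 2 is therefore the Bellman optimality equation for the stated class. ∎

### A. Theoretical Analysis

**Uniqueness implies tiered contraction.** The first lemma solves the critic equation one tier at a time.

**Lemma 1.** *Let $E_k\supsetneq\dots\supsetneq E_m=\{0\}$ be invariant subspaces with seminorms satisfying (2) for $i>k$, and let $\gamma L<1$. If $\mathcal TU-U\in E_k^{\mathcal S}$, then (1) has exactly one solution in $U+E_k^{\mathcal S}$.*

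*Proof.* The case $k=m$ is trivial. Otherwise, invariance shows that $\mathcal T$ maps $U+E_k^{\mathcal S}$ into itself. By (2), it contracts the pseudometric $\max_sN_{k+1}(V(s)-V'(s))$ by the factor $\gamma L$. Banach's theorem on the quotient gives a unique coset $U'+E_{k+1}^{\mathcal S}$ with $\mathcal TU'-U'\in E_{k+1}^{\mathcal S}$. Every solution in $U+E_k^{\mathcal S}$ lies in this coset, and induction finishes the proof. ∎

The next lemma is the key step. It says that if no contracting seminorm exists, the obstruction can be assembled into a finite MDP.

**Lemma 2.** *Let $E\subsetneq F$ be invariant and let $\gamma\in(0,1)$. At least one of the following holds.*

*(i) Some nonzero seminorm $N$ on $F$ vanishes on $E$ and satisfies $\gamma N(e)\le\max_aN(d_a)$ for all moves with $d_a\in F$.*

*(ii) Some finite MDP with discount $\gamma$ has a solution $V$ and a function $V'\notin V+E^{\mathcal S}$ with $\mathcal TV'-V'\in E^{\mathcal S}$.*

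*Proof. Step 1: a candidate seminorm.* Let $B_0$ be the Euclidean unit ball of $F$ plus $E$. Define
$$B_{n+1}=E+\operatorname{conv}\big(B_0\cup\{te:\ (d,e)\text{ comes from a move},\ t\in\mathbb Q_{>0},\ td_a\in\gamma B_n\ \forall a\}\big).$$
These convex sets increase. They are symmetric because moves can be reversed, and they lie in $F$ by invariance. The gauge $N$ of $B=\bigcup_nB_n$ is thus a seminorm on $F$ that vanishes on $E$.

If $t$ is a positive rational with $t\max_aN(d_a)<\gamma$, then all $td_a$ lie in some $\gamma B_n$. Hence $te\in B$ and $N(e)\le1/t$. This proves the inequality in (i). So (i) holds unless $B=F$, which we now assume.

*Step 2: a finite obstruction.* Choose a finite $Y\subset F$ with $2B_0\subseteq E+\operatorname{conv}Y$. Then $Y\subseteq B_n$ for some $n$. Each convex combination uses finitely many points, so unwinding the recursion gives finitely many moves $(d^i,e^i)$ with multipliers $t_i$ and the following property. With $C=\operatorname{conv}\{t_ie^i\}$, the set $E+\operatorname{conv}(B_0\cup C)$ contains $Y$ and every $t_id^i_a/\gamma$.

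Let $\varphi\ne0$ be a linear functional on $F$ that vanishes on $E$. Then $2|\varphi|\le\max\{|\varphi|,\max_C\varphi\}$, so $\max_C\varphi\ge2|\varphi|$. By separation, $B_0\subseteq C+E$. Consequently,
$$t_id^i_a\in\gamma C+E\quad\text{for all }i,a,\qquad\text{and}\qquad C\not\subseteq E.\tag{3}$$
Multiplying all $t_i$ by one positive rational preserves (3). We may therefore assume $t_i=1/n_i$ with $n_i$ a positive integer.

*Step 3: the MDP.* Divide the segment between the two inputs of move $i$ into $n_i$ equal pieces. Each piece is a move with input change $t_id^i$. The output changes of the pieces sum to $e^i$, so their average is $t_ie^i$.

Create one state $s$ for each piece $(Q_s,Q'_s)$, with that piece's behavior distribution and changes $(d^s,e^s)$. Then $C\subseteq\operatorname{conv}\{e^s\}$. By (3), some $e^s$ lies outside $E$, and there are distributions $P(\cdot|s,a)$ with
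$$d^s_a-\gamma\sum_{s'}P(s'|s,a)e^{s'}\in E.$$
Set $V(s)=T(Q_s)$, $V'(s)=T(Q'_s)$ and $g(s,a)=Q_{s,a}-\gamma\sum_{s'}P(s'|s,a)V(s')$. Then $V$ solves (1). The action values computed from $V'$ equal $Q'_{s,a}$ modulo $E$, so invariance gives $\mathcal TV'-V'\in E^{\mathcal S}$. Since $V'(s)-V(s)=e^s$, statement (ii) holds. ∎

**Theorem 1.** *For any backup $T$ and any $\gamma_0\in(0,1]$, the following are equivalent:*

*(a) $T$ is well posed below $\gamma_0$.*

*(b) Equation (1) has exactly one solution in every finite MDP with $\gamma<\gamma_0$.*

*(c) $T$ is $(1/\gamma_0)$-tiered.*

*When they hold, every maximal chain of invariant subspaces can be used in (c).*

*Proof.* Lemma 1 gives (c)⇒(b), and (b)⇒(a) is immediate. Assume (a) and fix a maximal chain. We construct the seminorms from the bottom up. Let $E\subsetneq F$ be consecutive members, and suppose the seminorms for all tiers inside $E$ have been found.

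Fix $\gamma<\gamma_0$. In case (ii) of Lemma 2, Lemma 1 would give a solution in $V'+E^{\mathcal S}$ distinct from $V$, contradicting (a). So case (i) gives a seminorm $N_\gamma$. Scale it to have maximum 1 on the Euclidean unit sphere of $F$.

These seminorms are 1-Lipschitz. Along some sequence $\gamma\uparrow\gamma_0$, they converge uniformly on that sphere to a nonzero seminorm $N$. It vanishes on $E$ and satisfies $\gamma_0N(e)\le\max_aN(d_a)$. This inequality makes $\ker N$ invariant, so $\ker N=E$ by maximality. ∎

In particular, uniqueness implies existence, even for discontinuous backups. For $K=1$ and $\gamma_0=1$, the theorem says that the condition of [4] is necessary.

**Tiers are one-dimensional.** Call a unit vector $z$ of a finite-dimensional normed space *smooth* if the norm is differentiable there. Its gradient $w$ has dual norm 1 and satisfies
$$w\cdot z=1,\qquad \|Rz+x\|=R+w\cdot x+o(1)\quad(R\to\infty).\tag{4}$$
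Smooth points are dense in the unit sphere. In dimension at least 2, their gradients are not all proportional, since otherwise the norm would equal $|w\cdot x|$.

**Lemma 3.** *Let $X$ be a normed space with $2\le\dim X<\infty$. Suppose $f:X^A\to X$ satisfies $f(x)\in\operatorname{conv}\{x_a\}$ and $\|f(x)-f(y)\|\le\max_a\|x_a-y_a\|$. If $w'$ is the gradient at a smooth point, then $w'\cdot f(x)$ depends only on $(w'\cdot x_a)_a$.*

*Proof.* Let $z$ be any smooth point, with gradient $w$. For $q\in\mathbb R^A$, define the bounded set
$$I_w(q)=\{w\cdot f(y)-b:\ b\in\mathbb R,\ y\in X^A,\ w\cdot y_a=q_a+b\ \forall a\}.$$
Let $w\cdot x_a=q_a$ for all $a$, and take $y,b$ as in this set. Non-expansion and (4) give
$$w\cdot f(x+Rz)-w\cdot f(y)\le\max_a\|Rz+x_a-y_a\|=R-b+o(1).$$
Also, $w\cdot f(x+Rz)-R$ belongs to $I_w(q)$. Together with the same argument for $-z$, this yields
$$w\cdot f(x+Rz)-R\to\inf I_w(q),\qquad w\cdot f(x-Rz)+R\to\sup I_w(q).\tag{5}$$

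Fix $q$ and put $M=\max_a|q_a|$. For $p\in X$ and $v\ne0$, the hull property lets us write
$$f\big((p+q_av)_a\big)=p+\lambda(p,v)\,v,\qquad|\lambda(p,v)|\le M.$$
With $\sigma=w\cdot v$, we have $\sigma\lambda(p,v)\in I_w(\sigma q)$ for every $p$. By (5), $\lambda(Rz,v)$ tends to $\inf_p\lambda(p,v)$ if $\sigma>0$ and to $\sup_p\lambda(p,v)$ if $\sigma<0$.

Now choose $z$ so that $w$ is not proportional to $w'$. Choose $v_0$ with $w\cdot v_0=0$ and $w'\cdot v_0=1$, and let $v_\pm=v_0\pm\varepsilon z$. Non-expansion gives $\|\lambda(p,v_\pm)v_\pm-\lambda(p,v_0)v_0\|\le\varepsilon M$. Hence
$$|\lambda(p,v_\pm)-\lambda(p,v_0)|\le\eta:=2\varepsilon M/\|v_0\|\quad\text{for all }p.$$
Along the same ray $p=Rz$, the function $\lambda(\cdot,v_+)$ approaches its infimum and $\lambda(\cdot,v_-)$ approaches its supremum. The oscillation of $\lambda(\cdot,v_0)$ is therefore at most $4\eta$. Letting $\varepsilon\to0$ shows that it is constant.

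Finally, apply (5) for $w'$ with $x_a=q_av_0$. Both limits equal this constant, so $I_{w'}(q)$ is a single point. ∎

**Theorem 2.** *A backup that is shift-equivariant or attainable is well posed if and only if it is lexicographic.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, apply Theorem 1 with $\gamma_0=1$ to a maximal chain. Suppose that some tier $X=F/E$ has dimension at least 2. Let $w$ be the gradient of its norm at a smooth point $z$. Regard $w$ as a functional on $F$, and lift $z$ to $F$. The subspace $E'=\{x\in F:w\cdot x=0\}$ lies strictly between $E$ and $F$. We show that it is invariant, contradicting maximality.

Take a move $(Q,Q')$ with all $d_a\in E'$. Then $e\in F$.

If $T$ is shift-equivariant, applying (2) to $(Q,Q'+Rz)$ gives $\|Rz+e\|\le\max_a\|Rz+d_a\|$. By (4), $w\cdot e\le0$. Reversing the move gives $w\cdot e=0$.

If $T$ is attainable, extend the quotient map $F\to X$ to a linear map $\ell:\mathbb R^K\to X$. For $x\in X^A$, choose $\tilde Q\in Q+F^A$ with $\ell\tilde Q_a=x_a$, and set $f(x)=\ell\,T_\beta(\tilde Q)$. Invariance of $E$ makes $f$ well defined. Attainability and (2) give the hypotheses of Lemma 3, so again $w\cdot e=0$. ∎

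The theorem restricts every well-posed policy rule. At a state with two actions, the probabilities are determined by $w_1\cdot Q_1$ and $w_1\cdot Q_2$ whenever these differ. With more actions, lower priorities may use only the freedom that leaves the higher values unchanged, as in Algorithm 1.

**Size of the failure.** Without a hierarchy, two solutions can differ by a fixed fraction of the whole range of returns.

**Corollary 1.** *Let $T$ be shift-equivariant and not lexicographic. There are $\gamma_1<1$, $c>0$, a finite state set, and fixed nonnegative costs and rewards with the following property. For every $\gamma\in[\gamma_1,1)$, some transition kernel gives two solutions at sup-norm distance $c/(1-\gamma)$.*

*Proof.* By Theorem 2, some MDP with discount $\gamma_1$ has solutions $V\ne V'$, with action values $Q,Q'$. Let $\delta=V'-V$ and $\lambda=(1-\gamma_1)/(1-\gamma)$, so that $\gamma\lambda=\lambda-1+\gamma_1$. Define
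$$\tilde g(s,a)=Q(s,a)-V(s),\qquad\tilde P(\cdot|s,a)=\frac{(\lambda-1)\mathbf 1_s+\gamma_1P(\cdot|s,a)}{\gamma\lambda}.$$
By equivariance, $0$ is a solution. The action values computed from $\lambda\delta$ are $Q'(s,a)-V(s)+(\lambda-1)\delta(s)$, and their backup is $\lambda\delta(s)$. So $\lambda\delta$ is also a solution. Adding a constant vector to $\tilde g$ gives the required signs and shifts both solutions equally. ∎

**Coupling at a fixed discount.** When $\gamma_0<1$, a tier may contain several objectives, but they must be nearly decoupled.

**Corollary 2.** *Let $T$ be shift-equivariant and well posed below $\gamma_0<1$. Each tier $F/E$ of a maximal chain has an inner product, unit vectors $z_i$ and weights $\alpha_i>0$ with $\sum_i\alpha_iz_iz_i^\top=I$ such that*
$$|\langle z_i,e\rangle|\le\sqrt{\gamma_0^{-2}-1}\;\max_a|d_a|$$
*for every move with $d_a\in F$ and $\langle z_i,d_a\rangle=0$ for all $a$. The constant is optimal.*

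*Proof.* John's theorem [20], applied to the tier's norm $N$, gives a Euclidean norm with $N\le|\cdot|$ and such a decomposition of $I$ with $\langle z_i,x\rangle\le N(x)$ for all $x$. Put $M=\max_a|d_a|$. For the move $(Q,Q'+Rz_i)$, inequality (2) gives
$$\gamma_0(R+\langle z_i,e\rangle)\le\sqrt{R^2+M^2}.$$
Take $R=M\gamma_0/\sqrt{1-\gamma_0^2}$, and reverse the move for the other sign.

For optimality, let $\varepsilon=\sqrt{\gamma_0^{-2}-1}$, let $J$ be a quarter turn of $\mathbb R^2$, and set
$$T(Q)=\tfrac12(Q_1+Q_2)+\tfrac\varepsilon2J(Q_2-Q_1).$$
This backup has Euclidean Lipschitz constant $1/\gamma_0$ and no invariant line. Fix any inner product and any such decomposition of $I$. The move $d_2=-d_1=z_i^\perp$ has $e=\varepsilon Jz_i^\perp$. In an orthonormal basis, $J$ has trace 0 and determinant 1, so $J_{12}J_{21}\le-1$. Thus
$$\Big|\sum_i\alpha_i\langle z_i,Jz_i^\perp\rangle\Big|=|J_{12}-J_{21}|\ge2=\sum_i\alpha_i,$$
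and $|\langle z_i,e\rangle|\ge\varepsilon$ for some $i$. ∎

At the discount $0.995$ used in [1], the constant is about $0.10$.

### B. Generalization to Joint Regression Losses

We now replace the $K$ expectile losses by one loss on the vector of advantages. Here $\mathcal B$ contains all finitely supported distributions.

**Definition 3.** A *joint loss* is a strictly convex $C^1$ function $\rho:\mathbb R^K\to\mathbb R$ with minimum $\rho(0)=0$. Its backup is
$$T^\rho_\beta(Q)=\arg\min_v\sum_a\beta_a\,\rho(Q_a-v).$$

Such a loss grows at least linearly, so the minimizer exists. With $\psi=\nabla\rho$, it is the unique root of $\sum_a\beta_a\psi(Q_a-v)=0$. The backup is shift-equivariant and depends only on the distribution of $Q_a$ under $\beta$. LexiSafe's loss is a sum of scalar expectile losses.

**Theorem 3.** *$T^\rho$ is well posed if and only if $\rho(u)=\sum_{j=1}^K\rho_j(w_j\cdot u)$ for some basis $w_1,\dots,w_K$ and scalar losses $\rho_j$.*

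*Proof.* If $\rho$ splits, each $w_j\cdot T^\rho$ is a monotone, shift-equivariant function of $(w_j\cdot Q_a)_a$. It is therefore non-expansive, and Theorem 1 applies.

Conversely, Theorem 2 makes $T^\rho$ lexicographic. We show by induction on $K$ that this forces $\rho$ to split. The case $K=1$ is trivial. Let $w$ be the top priority, so that $E=\ker w$ is invariant, and let
$$D=\operatorname{span}\{\psi(u)-\psi(u'):u-u'\in E\}.$$

We claim that $D\ne\mathbb R^K$. Otherwise, choose $K$ pairs with $u_i-u'_i\in E$ whose differences $\psi(u_i)-\psi(u'_i)$ form a basis. The range of $\psi$ contains a neighborhood of 0, because $\rho(u)-y\cdot u$ has a minimizer for small $y$. So for small $p>0$ there is $u_0$ with
$$(1-2Kp)\,\psi(u_0)+p\sum_i\big(\psi(u_i)+\psi(u'_i)\big)=0.$$
The distribution with these atoms and weights has backup 0.

Translate all atoms by a small vector $h\notin E$. The resulting distribution $\mu$ has backup $h$. As $h\to0$, the mean of $\psi$ under $\mu$ tends to 0, and the vectors $\psi(u_i+h)-\psi(u'_i+h)$ converge to a basis. We can therefore transfer masses smaller than $p$ between $u_i+h$ and $u'_i+h$ to make the mean of $\psi$ exactly 0. The new distribution $\mu'$ has backup 0. After splitting atoms into duplicate actions, $(\mu,\mu')$ is a move with all $d_a\in E$ and $e=-h\notin E$. This contradicts invariance and proves the claim.

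Choose $v\ne0$ orthogonal to $D$. Then $v\cdot\psi(u)=\phi(w\cdot u)$ for a continuous function $\phi$. We have $w\cdot v\ne0$, since otherwise $t\mapsto\rho(tv)$ would be affine. Scale $v$ so that $w\cdot v=1$. Integrating along $v$ gives
$$\rho(x+tv)=\rho(x)+\int_0^t\phi\qquad(x\in E).$$
On inputs in $E$, the backup $T^\rho$ takes values in $E$, so it equals the backup of $\rho|_E$. That backup is lexicographic through the remaining tiers, and the induction hypothesis applies. ∎

Giving up uniqueness does not produce a vector analogue of the expectile either.

**Theorem 4.** *Let $K\ge2$. If $T^\rho$ is attainable, then $\rho(-u)=\rho(u)$. Consequently, if some $w$ satisfies $w\cdot T^\rho_\beta(Q)\ge\sum_a\beta_a\,w\cdot Q_a$ for all inputs, then equality holds for all inputs.*

*Proof.* Fix $u\ne0$, and put masses $p$ and $1-p$ on $u$ and $-u$. The minimizer is continuous in $p$ and, by attainability, travels along the segment from $-u$ to $u$. It equals 0 for some $p\in(0,1)$, where
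$$p\,\psi(u)+(1-p)\,\psi(-u)=0.$$
So the gradients of $\rho(u)$ and $\rho(-u)$ are parallel at every $u\ne0$.

For $c>0$, the level set $\{\rho=c\}$ is a $C^1$ hypersurface bounding a convex body. It is connected because $K\ge2$. Hence $\rho(-u)$ is constant on it, and $\rho(-u)=H(\rho(u))$ for some function $H$. Both $\rho(u)$ and $\rho(-u)$ increase strictly along rays, so $H$ is strictly increasing. Since $H\circ H$ is the identity, so is $H$.

It follows that $T^\rho_\beta(-Q)=-T^\rho_\beta(Q)$. Applying the assumed inequality to $Q$ and $-Q$ gives equality. ∎

For $K=1$, a level set consists of two separate points, and the loss can treat them differently. IQL relies on this freedom, which disappears when a second objective is added.

## V. Numerical Results

The following examples are direct calculations. Vectors are written as (cost, reward).

**A safety-first rule with two solutions.** Consider the rule that maximizes reward among action distributions whose cost, under the current critic, is at most that of $\beta$. It resembles a Lyapunov safety step [21]. Take two uniformly weighted actions. If one is better in both objectives, the rule selects it. If the action with higher reward also has higher cost, the rule returns $\beta$.

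At states 1 and 2, *stop* has zero signal and leads to an absorbing state of value 0. The action *go* leads to the other state, with signal $(2,-0+3)=(2,3)$ at state 1 and $(-3,-2)$ at state 2. A constant shift would make all signals nonnegative.

| Policy | $Q(1,\text{go})$ | $Q(2,\text{go})$ | $V(1)$ at $\gamma=0.995$ |
|---|---|---|---|
| always go | $\frac{(2-3\gamma,\ 3-2\gamma)}{1-\gamma^2}$ | $\frac{(2\gamma-3,\ 3\gamma-2)}{1-\gamma^2}$ | $(-98.7,\ 101.3)$ |
| $\beta$ | $\frac{(2-3\gamma/2,\ 3-\gamma)}{1-\gamma^2/4}$ | $\frac{(\gamma-3,\ 3\gamma/2-2)}{1-\gamma^2/4}$ | $(0.34,\ 1.33)$ |

For $\gamma>2/3$, *go* is better in both objectives in the first row. In the second row, the objectives conflict at both states. Both policies therefore solve (1). The rule puts safety first, but its inequality constraint lets the reward critic alter the cost critic.

**Feeding the actor back.** LexiSafe's reward phase targets $\pi_a\propto\beta_ae^{w\cdot Q_a}$, where $w$ collects its multipliers and inverse temperature. Suppose the critics evaluated this policy. Then $\ker w$ is invariant, and the top tier is $b(q)=\sum_a\pi_aq_a$ with $q_a=w\cdot Q_a$. Its partial derivatives are $\pi_a(1+q_a-b)$.

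For $\beta\propto(1,e^{-G})$ and $q=(0,G)$ with $G>2$, their absolute values sum to $G/2$. By Theorem 1, the backup is not well posed below any $\gamma_0>2/G$. Rare actions thus produce the failure seen in [5] at arbitrarily small discounts.

**Lower priorities without ties.** Take three uniformly weighted actions with values $(0,0)$, $(1,1)$ and $(2,0)$. In Algorithm 1, let $\Pi_1$ be the expectile set for $\xi=2/3$ and let $\Pi_2$ be the simplex. Phase 1 selects $(\frac12,\frac14,\frac14)$, with cost $\frac34$ and reward $\frac14$. Phase 2 selects $(\frac14,\frac34,0)$, which triples the reward at the same cost.

**Limitations.** The results concern exact tabular equations and do not cover sampling or approximation error. Well-posedness ranges over all signals and stochastic transitions, so an excluded backup can still work on a particular MDP. The forced hierarchy is one of linear combinations, and its top priority may be a weighted sum of objectives. Theorems 3 and 4 apply only to the losses of Definition 3.

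## VI. Conclusions

Coupled critics have unique values in every finite MDP exactly when they contract tier by tier. For shift-equivariant or attainable backups at all discounts, this means a lexicographic hierarchy. For joint regression losses, it means separate critics in some basis, as in LexiSafe. Critics that describe one improving policy must go beyond such losses, and the nested backup shows that they can do so without losing uniqueness.
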